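# The cost of a small variation function in tensor approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity bounds for nonlinear least squares depend on the variation function of the model class. It has been proposed to keep this function small by restricting the class of low-rank tensors, and we determine what this restriction costs. Suppose that a bounded function of $M$ variables is approximated in $L^2$ by a tensor train of rank $r$. To match the error up to $\varepsilon$ with a train whose variation function is at most $K$, a rank $R$ with
$$\log R\approx \sqrt r\,K^{-1/(2M-2)}$$
is sufficient and, in the worst case, necessary, up to a factor $\log^2 r$ and powers of $M/\varepsilon$. The lower bound holds for every sampling density. The upper bound needs no incoherence or conditioning assumption. In contrast, preserving a bound in a tensor product reproducing kernel Hilbert space multiplies the rank only by a nearly logarithmic function of the accuracy, independently of $M$.

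**AMS subject classifications.** 15A69 · 41A30 · 41A63 · 46B07 · 62J02

## 1 Introduction

The convergence theory for nonlinear least squares in [2] bounds the number of samples in terms of the *variation function*, which measures how large a normalized element of the model class can be at a point. Trunschke [1] showed that classes of tensor networks have the same variation function as the full tensor space. He therefore proposed algorithms that work in a subclass with a small variation function. Related restrictions appear as spikiness conditions in matrix completion [6] and as boundedness conditions for tree tensor networks [5].

A smaller class also approximates less well. If the sought function is itself bounded, one might expect the loss to be harmless, since clipping an approximation only improves it. But clipping destroys low rank. In this paper we ask how much rank is needed to make up for the restriction.

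**Setting.** Let $(Y,\rho)$ be a product of $M\ge2$ probability spaces $(Y_m,\rho_m)$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2$, $L^1$ and $L^\infty$. The tensor train rank $\operatorname{rank}f$ is the least $r$ such that, for every $m<M$, the function $f$ is a sum of $r$ products $g(y_1,\dots,y_m)h(y_{m+1},\dots,y_M)$. Let $\mathcal M_r\subseteq L^2$ be the set of functions of rank at most $r$. As in tensor completion, we do not prescribe univariate ansatz spaces.

The variation function of a set $A$ is
$$\mathfrak K_A(y):=\sup_{a\in A\setminus\{0\}}\frac{a(y)^2}{\|a\|^2}.$$
The largest subclass of $\mathcal M_R$ whose variation function is bounded by $K$ is
$$\mathcal M_{R,K}:=\{f\in\mathcal M_R:\ \|f\|_\infty^2\le K\|f\|^2\}.$$
Define $R^*(M,r,K,\varepsilon)$ as the least integer $R\ge2$ such that
$$\operatorname{dist}(u,\mathcal M_{R,K})\le\operatorname{dist}(u,\mathcal M_r)+\varepsilon \tag{1}$$
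holds on every product of $M$ probability spaces and for every $u$ with $\|u\|_\infty\le1$. Distances are taken in $L^2$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $M,r\ge2$, $0<\varepsilon\le\frac1{25}$ and $K\ge4\varepsilon^{-2}$, and put $t:=\sqrt r\,K^{-1/(2M-2)}$. Then*
$$\frac{t}{17\sqrt M}\ \le\ \log_2R^*(M,r,K,\varepsilon)\ \le\ \Big(\frac M\varepsilon\Big)^{C}(1+t)\log^2(2r).$$

For fixed $M$ and $\varepsilon$ this determines the exponent along the whole trade-off. If $K=r^\alpha$ with $0<\alpha\le M-1$, then
$$\log R^*=r^{\frac12\left(1-\frac{\alpha}{M-1}\right)+o(1)}.$$
Keeping the rank polynomial thus forces $K\ge r^{M-1-o(1)}$. A constant $K$ requires rank $\exp(r^{1/2+o(1)})$, with the same exponent $\frac12$ for every order.

The algorithms of [1] control the variation function through the norm of a reproducing kernel Hilbert space (RKHS). We show that this is cheap if the sought function has a small norm in that space. At accuracy $\varepsilon$, the rank grows by a factor $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$, and a factor of order $\log\frac1\varepsilon$ can be necessary.

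For matrices, Theorem 1.1 is close to classical results on Pisier's inequality [7, 10]. To our knowledge, neither bound was known for $M\ge3$. Section 5 discusses earlier work and the origin of the tools we use.

**Structure.** Section 2 proves the lower bound. Section 3 constructs bounded approximations of a given train and completes the proof of Theorem 1.1. Section 4 treats RKHS norms. Three proofs are placed in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb E$ for integration with respect to $\rho$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm Fro}$. The function $\operatorname{clip}$ projects $\mathbb R$ onto $[-1,1]$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Lower bounds for restricted model classes

If samples are drawn from $w^{-1}\rho$, the bounds of [2] depend on $\|w\mathfrak K_A\|_\infty$. This quantity is at least $\|\mathfrak K_A\|_1$, because $\int w^{-1}\,d\rho=1$. We therefore assume only a bound on the $L^1$ norm, which covers all sampling densities at once.

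Fix integers $M,r,R\ge2$ and $p\ge1$, and put
$$s:=2Mp,\qquad \sigma:=\frac1{e\sqrt p},\qquad K_*:=\Big(\frac{r}{9s\log_2^2R}\Big)^{M-1}.$$
In this section the variables are uniformly distributed sign matrices. The outer variables are $y_1=Z_1\in\{\pm1\}^{1\times r}$ and $y_M=X_M\in\{\pm1\}^{r\times1}$, and
$$y_m=(X_m,Z_m)\in\{\pm1\}^{r\times s}\times\{\pm1\}^{s\times r}\qquad(1<m<M).$$

**Theorem 2.1.** *Let $\mathcal N\subseteq\mathcal M_R$ contain a nonzero function and assume that $\beta^2:=\|\mathfrak K_{\mathcal N}\|_1/K_*\le1$. Then there is a function $u$ with $\|u\|_\infty\le1$ and $\|u\|\le\sigma$ such that*
$$\operatorname{dist}(u,\mathcal M_r)\le e^{-p/2}\qquad\text{and}\qquad\operatorname{dist}(u,\mathcal N)\ge\sigma\sqrt{1-\beta^2}-e^{-p/2}.$$

For large $p$ and small $\beta$, the function $u$ is essentially of rank $r$, yet no element of $\mathcal N$ approximates it appreciably better than zero does.

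We obtain $u$ from the matrix product
$$v:=\big(s^{M-2}r^{M-1}\big)^{-1/2}\,Z_1X_2Z_2X_3\cdots Z_{M-1}X_M. \tag{2}$$
Clearly $v\in\mathcal M_r$. The product is a sum of $s^{M-2}r^{M-1}$ distinct multilinear monomials, so $\|v\|=1$.

The proof of the theorem needs two lemmas. The first says that a function of moderate rank can correlate with $v$ only by taking very large values.

**Lemma 2.2.** *There is a probability measure $\mu$ on $Y$ such that*
$$\langle f,v\rangle^2\le K_*^{-1}\int f^2\,d\mu\qquad\text{for all }f\in\mathcal M_R.$$

The proof is in Appendix A. The second lemma says that $v$ is nevertheless close to a bounded function.

**Lemma 2.3.** *If $r\ge s$, then $\mathbb E(\sigma v)^{2p}\le e^{-p}$.*

*Proof.* The polynomial $v^{2p}$ has nonnegative coefficients. Its mean therefore does not decrease when the signs are replaced by standard Gaussian variables.

Multiplying a fixed row vector by a Gaussian matrix with $n$ columns multiplies its squared length by a $\chi_n^2$ variable. Hence the Gaussian version of $v^2$ is distributed as a product of independent factors: one $\chi_1^2$, $M-1$ copies of $\chi_r^2/r$, and $M-2$ copies of $\chi_s^2/s$. We have
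$$\mathbb E(\chi_1^2)^p=(2p-1)!!\le p^p,\qquad \mathbb E(\chi_n^2/n)^p=\prod_{j=0}^{p-1}\Big(1+\frac{2j}n\Big)\le e^{p^2/n}.$$
It follows that $\mathbb Ev^{2p}\le p^pe^{2Mp^2/s}=(ep)^p$. Multiplying by $\sigma^{2p}$ proves the claim. ∎

*Proof of Theorem 2.1.* Since $\|\mathfrak K_{\mathcal N}\|_1\ge1$, we have $K_*\ge1$ and hence $r\ge s$.

The set $Y$ is a group under entrywise multiplication, and its translations preserve both $\rho$ and the rank. Put $v_g(y):=v(gy)$. For $f\in\mathcal N$, Lemma 2.2 applied to $y\mapsto f(gy)$ gives
$$\langle f,v_g\rangle^2\le K_*^{-1}\|f\|^2\int\mathfrak K_{\mathcal N}(gy)\,d\mu(y).$$
The average of the integral over $g\in Y$ is $\|\mathfrak K_{\mathcal N}\|_1$. We can thus fix $g$ such that $|\langle f,v_g\rangle|\le\beta\|f\|$ for all $f\in\mathcal N$. Then
$$\|\sigma v_g-f\|^2\ge\sigma^2-2\sigma\beta\|f\|+\|f\|^2\ge\sigma^2(1-\beta^2).$$

Let $u:=\operatorname{clip}(\sigma v_g)$. Since $(x-\operatorname{clip}x)^2\le x^{2p}$, Lemma 2.3 yields $\|u-\sigma v_g\|\le e^{-p/2}$. Both estimates follow. ∎

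The obstruction does not depend on large mode sizes. With mode size two, it still grows exponentially in a power of the order.

**Corollary 2.4.** *For $M\ge2$ and $p\ge1$ there is $N\le288p^2M^5$ such that the following holds for trains of order $N$ on $\{\pm1\}^N$. If $\mathcal N\subseteq\mathcal M_{2^M}$ and $1\le\|\mathfrak K_{\mathcal N}\|_1\le2^{M-1}$, then some $u$ with $\|u\|_\infty\le1$ satisfies*
$$\operatorname{dist}(u,\mathcal M_N)\le e^{-p/2}\qquad\text{and}\qquad\operatorname{dist}(u,\mathcal N)\ge\frac1{e\sqrt{2p}}-e^{-p/2}.$$

*Proof.* Choose $R=2^M$ and $r=36sM^2$, so that $K_*=4^{M-1}$. Regard each of the $N\le2Mrs$ signs as a variable, ordered as the matrices in (2). Merging consecutive variables does not increase the rank, so Theorem 2.1 applies with $\beta^2\le\frac12$.

It remains to bound the rank of $v_g$ in the finer format. A cut splits at most one matrix into a sum $W'+W''$, containing the entries before and after the cut. We can write $v_g=(aW')b+a(W''b)$, where the row $a$ depends on earlier variables and the column $b$ on later ones. The rank is therefore at most $r+s\le N$. ∎

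**Remark 2.5.** A train belongs to its own tangent space and to each of its microstep spaces in alternating least squares. Bounds on the variation functions of these spaces, as considered in [1, 3], therefore imply a bound on $\mathfrak K_{\{f\}}$. Theorem 2.1 applies to all such restrictions.

It also applies to other architectures. Consider a network with $E$ edges and bond dimensions at most $R$, in which each component depends on at most one $y_m$. It represents a sum of at most $R^E$ products of univariate functions, so it suffices to replace $\log_2R$ by $E\log_2R$.

## 3 A damped tensor train

We return to an arbitrary product space. Every nonzero $v\in\mathcal M_r$ has an orthogonalized representation [18]
$$v(y)=A_M(y_M)\cdots A_1(y_1),\qquad \mathbb E[A_m^\top A_m]=I\quad(m\ge2), \tag{3}$$
with $A_m(y_m)\in\mathbb R^{r_m\times r_{m-1}}$, $r_0=r_M=1$ and $r_m\le r$. In particular, $\mathbb E|A_1|^2=\|v\|^2$. For $m\ge2$, multiplication by $A_m$ preserves the mean square of any vector that is independent of $y_m$.

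**Example 3.1.** Let $\|v\|\le1$. Set $A_m$ to zero wherever $\|A_m\|_{\rm Fro}^2$ exceeds $M/\varepsilon^2$ times its mean. This replaces $v$ by zero on a set of measure at most $\varepsilon^2$, and so adds at most $\varepsilon$ to its distance from any $u$ with $\|u\|_\infty\le1$. The new train has rank at most $r$, and its square is bounded by $(M/\varepsilon^2)^Mr^{M-1}$. By Theorem 2.1, the exponent $M-1$ cannot be improved at polynomial rank.

Composing this train with a univariate polynomial of degree $k$ can reduce its supremum by a factor of order $k$. To match the lower bound, we must gain such a factor at each of the $M-1$ edges without multiplying the degrees. The next theorem achieves this.

**Theorem 3.2.** *Let $r\ge2$ and $v\in\mathcal M_r$ with $\|v\|\le1$. Let $0<\delta\le1$ and $1\le\theta\le\sqrt r$, and put $\Theta:=2M\theta^{M-1}/\delta$. Then there is $f\in\mathcal M_R$ with*
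$$\|f\|_\infty\le\Theta+\delta,\qquad\|f\|\le\|v\|+\delta,\qquad\|f-v\|_1\le2\delta$$
*and*
$$\log R\le\frac{3M^{3/2}}{\delta}\,\frac{\sqrt r}{\theta}\,\log(2r)\,\log\frac{2\Theta}\delta .$$

### 3.1 The construction

We may assume $v\ne0$. We replace the recursion that evaluates (3) by a regularized least squares problem. Put
$$\kappa:=\frac{2M}\delta,\qquad\eta:=\frac{\theta^2}{2Mr\kappa^2},\qquad B_1:=\frac{A_1}\kappa,\qquad B_m:=\frac{A_m}\theta\quad(m\ge2).$$
Let $\mathcal E_m:=\mathbb R^{r_0}\oplus\dots\oplus\mathbb R^{r_m}$, and let $\iota_l$ be the inclusion of the $l$th summand. We regard $\iota_0$ and $\iota_M$ as unit vectors. For $\xi=(\xi_0,\xi_1,\dots)$ define
$$D_l\xi:=(I+B_lB_l^\top)^{-1/2}(\xi_l-B_l\xi_{l-1}).$$
Since $D_lD_l^\top=I$, the matrix $P_l:=D_l^\top D_l$ is an orthogonal projection. It depends only on $y_l$ and acts only on the summands $l-1$ and $l$. On $\mathcal E_m$ define
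$$H_m:=P_1+\dots+P_m,\qquad G_m:=\eta(H_m+\eta I)^{-1}.$$
The projections with even index have mutually orthogonal ranges, as do those with odd index. Thus $0\preceq H_m\preceq2I$ and $0\preceq G_m\preceq I$ at every point $y$.

The *damped train* is
$$F:=\Theta\,\iota_M^\top G_M\iota_0 .$$
By construction $|F|\le\Theta$ everywhere.

**Proposition 3.3.** *It holds that $\|F\|\le\|v\|$ and $\|F-v\|_1\le\delta$.*

To prove this we use the matrices $Q_m:=\iota_m^\top G_m\iota_m$. They depend only on $y_1,\dots,y_m$ and satisfy $0\preceq Q_m\preceq I$. The following two lemmas show that they describe the damping exactly and that they are small on average.

**Lemma 3.4.** *It holds that $F=(I-Q_M)A_M\cdots(I-Q_1)A_1$.*

*Proof.* Let $\xi^{(m)}:=G_m\iota_0$, so that $\xi^{(0)}=1$. Put $b:=B_m\xi^{(m-1)}_{m-1}$ and $\xi':=(\xi^{(m-1)},b)\in\mathcal E_m$. Then $P_m\xi'=0$, and therefore
$$(H_m+\eta I)\xi'=\eta(\iota_0+\iota_mb).$$
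This means that $\xi'=\xi^{(m)}+G_m\iota_mb$. Comparing the last components gives
$$\xi^{(m)}_m=(I-Q_m)B_m\xi^{(m-1)}_{m-1}.$$
The claim follows by iteration, since $\Theta=\kappa\theta^{M-1}$. ∎

**Lemma 3.5.** *It holds that $\mathbb E\|Q_m\|_{\rm op}\le2\kappa^{-2}$ for every $m\in[M]$.*

*Proof.* Write $B_{m:l}:=B_m\cdots B_l$ and $B_{m:m+1}:=I$. Every $\xi\in\mathcal E_m$ satisfies
$$\xi_m=B_{m:1}\xi_0+\sum_{l=1}^mW_lD_l\xi,\qquad W_l:=B_{m:l+1}(I+B_lB_l^\top)^{1/2}.$$
Here $W_lW_l^\top=B_{m:l+1}B_{m:l+1}^\top+B_{m:l}B_{m:l}^\top$. The Cauchy–Schwarz inequality thus gives $|\xi_m|^2\le\Gamma\,\xi^\top(H_m+\eta I)\xi$, where
$$\Gamma:=\eta^{-1}|B_{m:1}|^2+\sum_{l=1}^m\big(\|B_{m:l+1}\|_{\rm op}^2+\|B_{m:l}\|_{\rm op}^2\big).$$
Consequently,
$$\|Q_m\|_{\rm op}=\eta\,\|\iota_m^\top(H_m+\eta I)^{-1/2}\|_{\rm op}^2\le\eta\Gamma.$$

By (3), we have $\mathbb E|B_{m:1}|^2\le\kappa^{-2}$ and
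$$\mathbb E\|B_{m:l}\|_{\rm Fro}^2=r_{l-1}\theta^{-2(m-l+1)}\le r/\theta^2\qquad(2\le l\le m).$$
Since $r/\theta^2\ge1$, each of the $2m$ terms in the sum has mean at most $r/\theta^2$. Hence $\eta\,\mathbb E\Gamma\le\kappa^{-2}+2M\eta r/\theta^2=2\kappa^{-2}$. ∎

This estimate explains why the exponent $\frac12$ does not depend on the order. A product of consecutive components has mean square norm at most $r$, however long it is.

*Proof of Proposition 3.3.* Define $x_0:=1$ and $x_m:=(I-Q_m)A_mx_{m-1}$, so that $x_M=F$. The vector $x_{m-1}$ is independent of $y_m$, and $I-Q_m$ is a contraction. By (3) and induction,
$$\mathbb E|x_m|^2\le\mathbb E|A_mx_{m-1}|^2\le\|v\|^2.$$
This proves the first assertion.

For the second, telescoping gives
$$v-F=\sum_{m=1}^MA_M\cdots A_{m+1}Q_mA_mx_{m-1}.$$
Integrate the $m$th term first over $y_{m+1},\dots,y_M$. By (3), its $L^1$ norm is at most
$$\mathbb E|Q_mA_mx_{m-1}|\le\big(\mathbb E\|Q_m\|_{\rm op}^2\big)^{1/2}\|v\|\le\frac{\sqrt2}\kappa.$$
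The last step uses $\|Q_m\|_{\rm op}\le1$ and Lemma 3.5. The sum is at most $\sqrt2M/\kappa\le\delta$. ∎

### 3.2 Bounding the rank

*Proof of Theorem 3.2.* Let $n:=\lfloor\eta^{-1/2}\log(2\Theta/\delta)\rfloor$, and let $T_{n+1}$ be the Chebyshev polynomial of degree $n+1$. Then
$$q(h):=\frac\eta{h+\eta}\Big(1-\frac{T_{n+1}(1-h)}{T_{n+1}(1+\eta)}\Big)$$
is a polynomial of degree $n$. Since $\eta\le1$, we have $\cosh\sqrt\eta\le1+\eta$. Therefore
$$\Big|q(h)-\frac\eta{h+\eta}\Big|\le2e^{-(n+1)\sqrt\eta}\le\frac\delta\Theta\qquad(0\le h\le2).$$
The function $f:=\Theta\,\iota_M^\top q(H_M)\iota_0$ thus satisfies $\|f-F\|_\infty\le\delta$. The three norm estimates follow from $|F|\le\Theta$ and Proposition 3.3.

To bound the rank, fix $m<M$ and write $H_M=S+S'$ with $S:=\sum_{l\le m}P_l$ and $S':=\sum_{l>m}P_l$. These matrices depend on the variables to the left and to the right of the cut, respectively. The only summand of $\mathcal E_M$ on which both act is the $m$th, so
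$$SS'=S\iota_m\iota_m^\top S'\qquad\text{and}\qquad S'S=S'\iota_m\iota_m^\top S.$$

Expand $H_M^j$ into $2^j$ words in $S$ and $S'$. At every change of letter insert $\iota_m\iota_m^\top$, which is a sum of at most $r$ constant matrices of rank one. The $(M,0)$ entry of a word becomes a sum of at most $r^{j-1}$ products of scalar functions, and each factor depends on only one side of the cut. The term $j=0$ does not contribute. Hence
$$\operatorname{rank}f\le\sum_{j=1}^n2^jr^{j-1}\le(2r)^n.$$
It remains to insert $\eta^{-1/2}=2\sqrt2\,M^{3/2}\sqrt r/(\delta\theta)$. ∎

The case $\theta=1$ also gives a rank bound for nonlinear functions of a train.

**Corollary 3.6.** *Let $r\ge2$, $v\in\mathcal M_r$ with $\|v\|\le1$, and $0<\varepsilon\le1$. For every $1$-Lipschitz function $\phi:\mathbb R\to[-1,1]$ there is $f\in\mathcal M_R$ with $\|f\|_\infty\le1$, $\|\phi(v)-f\|\le\varepsilon$ and*
$$\log R\le CM^{5/2}\varepsilon^{-6}\log(M/\varepsilon)\,\sqrt r\,\log(2r).$$

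*Proof.* Apply Theorem 3.2 with $\theta=1$ and $\delta=\varepsilon^2/16$. It provides $f_0\in\mathcal M_{R_0}$ with $|f_0|\le3M/\delta$ and
$$\|\phi(v)-\phi(f_0)\|^2\le2\|v-f_0\|_1\le4\delta.$$
By Jackson's theorem, some polynomial $q$ of degree $k\le CM/\delta^2$ satisfies $|q-(1-\delta)\phi|\le\delta$ on $[-3M/\delta,3M/\delta]$. Then $f:=q(f_0)$ is bounded by $1$, and $\|\phi(v)-f\|\le2\sqrt\delta+2\delta\le\varepsilon$. Ranks are submultiplicative under pointwise products, so $\operatorname{rank}f\le\sum_{j=0}^kR_0^j\le(2R_0)^k$. ∎

### 3.3 Proof of Theorem 1.1

*Lower bound.* Suppose that $R\ge2$ satisfies (1) for all spaces and all $u$, and take $p=12$ in Section 2. If $K\le\frac34K_*$, then Theorem 2.1 with $\mathcal N=\mathcal M_{R,K}$ provides $u$ with
$$\operatorname{dist}(u,\mathcal M_{R,K})-\operatorname{dist}(u,\mathcal M_r)\ge\frac1{2e\sqrt{12}}-2e^{-6}>\frac1{25}.$$
This contradicts (1). Hence $K_*<\frac43K$. Taking the $(M-1)$th root and using $s=24M$ gives $t^2\le288M\log_2^2R$.

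*Upper bound.* Choose $v\in\mathcal M_r$ with $\|u-v\|\le\operatorname{dist}(u,\mathcal M_r)+\varepsilon/4$. Replacing $v$ by its multiple closest to $u$ ensures $\|v\|\le1$. It suffices to find $f$ of the claimed rank with
$$\|u-f\|\le\|u-v\|+\varepsilon/4\qquad\text{and}\qquad\|f\|_\infty\le\varepsilon\sqrt K/2. \tag{4}$$
Indeed, if $\|f\|\ge\varepsilon/2$, then $\|f\|_\infty^2\le K\|f\|^2$. Otherwise we replace $f$ by zero at an additional cost of $\varepsilon/2$.

Put $\delta:=\varepsilon^2/112$, $a:=\delta\varepsilon/(6M)$ and $\theta_0:=(a\sqrt K)^{1/(M-1)}$. Note that $\sqrt r/\theta_0\le t/a$.

If $\theta_0\ge1$, apply Theorem 3.2 with $\theta:=\min\{\theta_0,\sqrt r\}$. Then $\|f\|_\infty\le3M\theta^{M-1}/\delta\le\varepsilon\sqrt K/2$. Since $\|u\|_\infty\le1$,
$$\|u-f\|^2-\|u-v\|^2=2\langle u,v-f\rangle+\|f\|^2-\|v\|^2\le7\delta=(\varepsilon/4)^2.$$
This proves (4). The rank bound follows from $\sqrt r/\theta\le1+t/a$ and $\log(2\Theta/\delta)\le\log(4M/\delta^2)+M\log r$.

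If $\theta_0<1$, apply Corollary 3.6 with $\phi=\operatorname{clip}$ and accuracy $\varepsilon/4$. Then (4) holds because $\|u-\operatorname{clip}(v)\|\le\|u-v\|$ and $K\ge4\varepsilon^{-2}$. The rank bound follows from $\sqrt r\le t/a$. ∎

## 4 Restriction in a reproducing kernel Hilbert space

For each $m$ let $(b_{m,j})_j$ be a finite or countable orthonormal system in $L^2(Y_m,\rho_m)$, with weights $\omega_{m,j}\ge1$. For $f=\sum_{\mathbf j}f_{\mathbf j}\,b_{1,j_1}\otimes\dots\otimes b_{M,j_M}$ define
$$\|f\|_{\mathcal H}^2:=\sum_{\mathbf j}\omega_{\mathbf j}^2f_{\mathbf j}^2,\qquad\omega_{\mathbf j}:=\prod_m\omega_{m,j_m}.$$
Up to scaling, the tensor product RKHS norms in [1] have this form. They control the variation function through an embedding $\|f\|_\infty\le C_{\mathcal H}\|f\|_{\mathcal H}$, whose constant may depend on $M$.

A good $L^2$ approximation of $u\in\mathcal H$ can have an arbitrarily large $\mathcal H$-norm. The next theorem shows that this can be repaired cheaply.

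**Theorem 4.1.** *Let $\|u\|_{\mathcal H}\le1$, and let $v\in\mathcal M_r$ satisfy $\|u-v\|\le\varepsilon\le e^{-2}$. Put $L:=\log(1/\varepsilon)$. Then there is $f$ with*
$$\|u-f\|\le C\varepsilon,\qquad\|f\|_{\mathcal H}\le C,\qquad\operatorname{rank}f\le CrL\log L.$$
*The constant does not depend on $M$, the bases or the weights.*

The proof uses a filter with few exponential terms, which is constructed in Appendix B.

**Lemma 4.2.** *For $L\ge2$ there is a real-valued function $\varphi(x)=\sum_kc_ke^{-(1+i\tau_k)x}$, with real $\tau_k$ and at most $CL\log L$ terms, such that*
$$|\varphi(x)|\le C\min\{1,e^{-x}\}\qquad\text{and}\qquad|1-\varphi(x)|\le Ce^x\qquad(x\ge-L).$$

*Proof of Theorem 4.1.* Projecting $v$ onto the closed span of the product basis increases neither its rank nor its error. Let $\Phi$ multiply the coefficient with index $\mathbf j$ by $\varphi(\log(\varepsilon\omega_{\mathbf j}))$, and put $f:=\Phi v$. Lemma 4.2 gives
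$$\|f\|_{\mathcal H}\le\|\Phi u\|_{\mathcal H}+\|\Phi(v-u)\|_{\mathcal H}\le C\|u\|_{\mathcal H}+C\varepsilon^{-1}\|v-u\|$$
and
$$\|u-f\|\le\|u-\Phi u\|+\|\Phi(u-v)\|\le C\varepsilon\|u\|_{\mathcal H}+C\|u-v\|.$$

Multiplication by $\omega_{\mathbf j}^{-1-i\tau}$ is a tensor product of bounded univariate operators, so it does not increase the rank over $\mathbb C$. Hence $f$ has complex rank at most $CrL\log L$. Since $f$ is real, its unfoldings have the same ranks over $\mathbb R$. ∎

The factor $L$ cannot be removed, even for matrices.

**Proposition 4.3.** *Let $M=2$, $r\ge1$ and $C_0\ge1$. For arbitrarily small $\varepsilon$ there are $\mathcal H$, $u$ and $v$ as in Theorem 4.1 such that $\|u-f\|\le C_0\varepsilon$ and $\|f\|_{\mathcal H}\le C_0$ imply*
$$\operatorname{rank}f\ge\frac{r\log(1/\varepsilon)}{4\log(6C_0)}.$$

The proof is in Appendix C.

## 5 Discussion

The cost of the restriction proposed in [1] depends on what is known about the sought function. A small RKHS norm passes to low-rank approximations at a nearly logarithmic cost. A small supremum norm passes to them only at a cost exponential in $\sqrt r$.

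The lower bound concerns restricted model classes and does not say that the functions of Section 2 are statistically hard to learn. For bounded targets, least squares followed by clipping obeys error bounds in terms of the pseudo-dimension [22, Chapter 11], which is polynomial in the size of the network [23]. The clipped estimator, however, is no longer a train of low rank.

The subsequent works [3, 4] study neighbourhoods of the best approximation and weighted sparse networks. Hackbusch [13] estimates truncation errors in $L^\infty$ under smoothness assumptions, and Budzinskiy [14] bounds entrywise errors by random embeddings. These results do not compare a bounded class with the unrestricted class in $L^2$.

The one-edge estimate in Appendix A is a form of Pisier's inequality [7], and our proof follows Bourgain and Milman [8]; see also [9]. Bourgain's sharpness example [10] already exhibits the scale $\exp(\sqrt r)$. The same scale appears in communication bounds in terms of rank and approximate rank [11, 12]. What Section 2 adds is the multiplication of the loss over all edges, for a target that remains essentially bounded and for every sampling density.

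Section 3 combines several known devices. Encoding a sequence of linear maps by local projections is familiar from the Feynman–Kitaev construction [16] and from span programs [17]. Lemma 3.4 is a forward elimination of the kind used in Kalman filtering. Rank bounds through Chebyshev polynomials of local operators are central to [15]. We are not aware of an earlier use of these ideas to bound a train uniformly. Exponential sums for weighted low-rank approximation appear in [19], the interaction of $L^2$ truncation with Sobolev norms is studied in [20], and Appendix B uses the double exponential decay of [21].

Some gaps remain. The bounds of Theorem 1.1 differ by $\log^2r$ and by powers of $M/\varepsilon$, so the theorem is sharp only when $r$ is large compared with the order. The bounds of Section 4 differ by $\log\log(1/\varepsilon)$. Finally, Theorem 3.2 enlarges the univariate spaces and is specific to trains. We do not know the corresponding trade-off for general trees.

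## A Proof of Lemma 2.2

Put $b:=3\log_2R$. We first treat a single edge.

**Lemma A.1.** *There is a probability measure $\nu$ on $\{\pm1\}^r\times\{\pm1\}^r$ such that every function $g(z,x)$ of rank at most $R$ satisfies*
$$\big(\mathbb E[g(z,x)\langle z,x\rangle]\big)^2\le b^2\int g^2\,d\nu,$$
*where $z$ and $x$ on the left are independent and uniform.*

*Proof.* Let $\chi_S$, $S\subseteq[r]$, be the Walsh functions. The matrix $\hat g(S,T):=\mathbb E[g\,\chi_S(z)\chi_T(x)]$ has rank at most $R$ and Frobenius norm $\|g\|$. The sum of the moduli of its diagonal entries is at most its nuclear norm. Hence the numbers $a_j:=\sum_{|S|=j}\hat g(S,S)$ satisfy
$$\sum_j|a_j|\le\sqrt R\,\|g\|.$$
We have to bound $a_1$. For $|\tau|\le1$, the function $k_\tau(z,x):=\prod_i(1+\tau z_ix_i)$ is a probability density, and $\mathbb E[gk_\tau]=\sum_ja_j\tau^j$.

Let $n:=\lceil\frac12\log_2R\rceil\le\log_2R$. Bernstein's inequality states that $|q'(0)|\le2n\max_{|\tau|\le1/2}|q(\tau)|$ for polynomials $q$ of degree at most $n$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-\frac12,\frac12]$ of total variation at most $2n$ such that $\int q\,d\lambda=q'(0)$ for these polynomials. For $j>n$ we have $|\int\tau^j\,d\lambda|\le n2^{-n}\le n/\sqrt R$. Therefore
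$$|a_1|\le\int|\mathbb E[gk_\tau]|\,d|\lambda|(\tau)+n\|g\|\le\int\big(\mathbb E[g^2k_\tau]\big)^{1/2}\,d\lambda'(\tau),$$
where $\lambda'$ is $|\lambda|$ plus a point mass of weight $n$ at zero.

The total mass of $\lambda'$ is at most $3n\le b$. The Cauchy–Schwarz inequality proves the lemma, with $\nu$ the mixture of the densities $k_\tau$ under the normalization of $\lambda'$. ∎

Now expand (2) over the $J:=s^{M-2}$ indices $\mathbf j=(j_2,\dots,j_{M-1})\in[s]^{M-2}$:
$$v=(Jr^{M-1})^{-1/2}\sum_{\mathbf j}\pi_{\mathbf j},\qquad\pi_{\mathbf j}=\prod_{m=1}^{M-1}\langle z_m,x_{m+1}\rangle.$$
Here $z_1=Z_1$ and $x_M=X_M$. For $1<m<M$, the vectors $x_m$ and $z_m$ are column $j_m$ of $X_m$ and row $j_m$ of $Z_m$.

Fix $\mathbf j$ and $f\in\mathcal M_R$. The pairs $e_m:=(z_m,x_{m+1})$ are independent. Define
$$g_m:=\mathbb E\Big[f\prod_{l=m+1}^{M-1}\langle z_l,x_{l+1}\rangle\ \Big|\ e_1,\dots,e_m\Big]\qquad(0\le m\le M-1).$$
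Every pair other than $e_m$ lies entirely on one side of the cut between $y_m$ and $y_{m+1}$. Fixing or integrating such a pair therefore preserves a decomposition of $f$ into $R$ products across this cut. The same holds for averaging the remaining signs.

Thus, for $m\ge1$ and fixed $e_1,\dots,e_{m-1}$, the function $g_m$ has rank at most $R$ in $(z_m,x_{m+1})$. Lemma A.1 gives
$$g_{m-1}^2\le b^2\int g_m^2\,d\nu(e_m).$$
We iterate this inequality, starting from $g_0=\langle f,\pi_{\mathbf j}\rangle$, and apply Jensen's inequality to $g_{M-1}$. The result is
$$\langle f,\pi_{\mathbf j}\rangle^2\le b^{2(M-1)}\int f^2\,d\mu_{\mathbf j},$$
where $\mu_{\mathbf j}$ is the product of $\nu^{\otimes(M-1)}$ on the pairs and the uniform measure on the remaining signs.

Let $\mu$ be the average of the measures $\mu_{\mathbf j}$, which does not depend on $f$. Then
$$\langle f,v\rangle^2\le r^{-(M-1)}\sum_{\mathbf j}\langle f,\pi_{\mathbf j}\rangle^2\le J\Big(\frac{b^2}r\Big)^{M-1}\int f^2\,d\mu\le K_*^{-1}\int f^2\,d\mu.\qquad∎$$

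## B Proof of Lemma 4.2

The entire function $E(z):=\exp(1-\cos(z/2))$ satisfies $E(0)=1$. Since $\cos1>\frac12$,
$$|E(\alpha+i\tau)|\le\exp\big(1-\tfrac14e^{|\tau|/2}\big)\qquad(|\alpha|\le2). \tag{5}$$
Define
$$\chi(x):=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{-zx}\frac{E(z)}z\,dz.$$
Moving the contour to $\operatorname{Re}z=2$ gives $|\chi(x)|\le Ce^{-2x}$. Moving it across the pole to $\operatorname{Re}z=-2$ gives $|1-\chi(x)|\le Ce^{2x}$. Hence $h(x):=e^x\chi(x)$ satisfies $|h(x)|\le Ce^{-|x|}$.

Put $a(\tau):=E(1+i\tau)/(1+i\tau)$, $P:=3L$ and $\tau_k:=2\pi k/P$. Poisson summation yields
$$\sum_{k\in\mathbb Z}h(x+kP)=\frac1P\sum_{k\in\mathbb Z}a(\tau_k)e^{-i\tau_kx}. \tag{6}$$
With $T:=2\log(16L)$, define
$$\varphi(x):=\frac{e^{-x}}P\sum_{|\tau_k|\le T}a(\tau_k)e^{-i\tau_kx}.$$
This sum is real by symmetry and has at most $1+TP/\pi\le CL\log L$ terms. By (5) and comparison with an integral,
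$$\frac1P\sum_k|a(\tau_k)|\le C\qquad\text{and}\qquad\frac1P\sum_{|\tau_k|>T}|a(\tau_k)|\le Ce^{-2L}.$$
The second estimate uses $\frac18e^{|\tau|/2}\ge2L$ for $|\tau|\ge T$.

The first estimate gives $|\varphi(x)|\le Ce^{-x}$, which implies both claims for $x\ge0$. For $-L\le x\le0$, the terms with $k\ne0$ on the left of (6) contribute at most $Ce^{-2L}$. Therefore
$$|1-\varphi(x)|\le|1-\chi(x)|+Ce^{-x-2L}\le Ce^x.$$
This also bounds $\varphi$ on $[-L,0]$. ∎

## C Proof of Proposition 4.3

For $n\ge1$ put
$$\Lambda:=6C_0,\qquad\varepsilon:=\Lambda^{-2n-1},\qquad N:=r(n+1),\qquad c^2:=\frac{\Lambda^{-2n}}{2N}.$$
In both variables take $N$ basis functions, indexed by $(i,a)\in\{0,\dots,n\}\times[r]$, with weights $\Lambda^{2i}$. Define $v$ and $u$ by their coefficient matrices
$$v_{(i,a),(j,b)}:=c\,\Lambda^{-i-j}\,\mathbf 1_{a=b},\qquad u_{(i,a),(j,b)}:=v_{(i,a),(j,b)}\,\mathbf 1_{i+j\le n}.$$
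Then $v$ has rank $r$. Summing geometric series gives
$$\|u\|_{\mathcal H}^2\le2Nc^2\Lambda^{2n}=1\qquad\text{and}\qquad\|u-v\|^2\le2Nc^2\Lambda^{-2n-2}=\varepsilon^2.$$

Suppose that $\|u-f\|\le C_0\varepsilon$ and $\|f\|_{\mathcal H}\le C_0$. Multiply the coefficients of $u$ and $f$ by $\Lambda^{i+j}/c$, and call the resulting matrices $U$ and $W$. This scaling of rows and columns preserves the rank.

By the bound on $\|u-f\|$, the entries with $i+j\le n$ contribute at most $\Lambda^{2n}C_0^2\varepsilon^2/c^2=N/18$ to $\|U-W\|_{\rm Fro}^2$. By the bound on $\|f\|_{\mathcal H}$, the other entries contribute at most $\Lambda^{-2n-2}C_0^2/c^2=N/18$.

Up to permutations, $U$ is a direct sum of $r$ triangular matrices of ones. Their inverses are bidiagonal and have norm at most $2$, so all singular values of $U$ are at least $\frac12$. The Eckart–Young theorem gives
$$\frac{N-\operatorname{rank}f}4\le\|U-W\|_{\rm Fro}^2\le\frac N9.$$
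Hence $\operatorname{rank}f\ge N/2\ge r\log(1/\varepsilon)/(4\log\Lambda)$. ∎
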